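# Long-Run Treatment Effects under Network Contagion: Minimax Rates and a Duration Threshold for Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the long-run effect of treating a whole network can be estimated from one micro-randomized trial when outcomes are contagious. Each of $n$ units has its own unknown transition rule, with at most $d$ inputs that interact up to order $\beta$, and the contagion is subcritical. For fixed $\beta$, we show that the minimax mean squared error after $T$ periods is $\Theta(d^\beta/(nT))$ once $T$ exceeds $d^\beta$ by a polylogarithmic factor. Our estimator converts the trial into an almost exact sample of the counterfactual trajectory. We also show that the duration requirement is necessary up to logarithms: if $T=o(d^\beta)$, the minimax error is $n^{-o(1)}$. For unrestricted rules on networks of bounded degree, the rate is $\Theta(1/(nT))$ after polylogarithmically many periods.

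## 1 Introduction

Predicting how a system behaves under a policy that has never been run is a basic task in reinforcement learning and causal inference. A micro-randomized trial (Klasnja et al., 2015) collects data for this task by re-randomizing every unit's treatment in every period. The task is harder when the units form a network and outcomes are contagious, since treating one unit changes its neighbors, later their neighbors, and so on. The target is then the *long-run global effect*: the difference in average stationary outcome between treating everyone and treating no one.

One-period network experiments have a detailed theory, including estimators for low-order interactions (Cortez-Rodriguez et al., 2023) and minimax bounds (Kandiros et al., 2026; Karwa and Airoldi, 2026). In those models an outcome depends on the treatments in a fixed neighborhood, which contagion violates. Localized doubly robust estimators have been developed for longitudinal network data (arXiv:2612.07015). Jia et al. (2023) obtain mean squared error $\tilde O(1/(nT))$ on sparse graphs and allow time-varying dynamics. However, they use a clustered switchback design, and one unit's state does not act on another's.

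The closest work is Li and Wager (2022), who model a micro-randomized trial with contagion as a Markov chain with unit-specific rules and a contraction condition. Their long-run estimators rest on a mean-field approximation, which is accurate when each neighbor has a small influence. To our knowledge, the optimal rate in this setting has been unknown, even for bounded degree.

General tools do not determine this rate. Stationary density ratios (Kallus and Uehara, 2022) can be exponential in $n$. The Differences-in-Qs estimator (Farias et al., 2022) avoids them but retains a second-order bias. The network is a factored MDP, but analyses of those models add up the errors of the factors (Osband and Van Roy, 2014; Xu and Tewari, 2020), so the error per unit does not fall with $n$. Fitting each unit separately leaves a bias, typically of order $1/T$, that does not average out (Neyman and Scott, 1948; Nickell, 1981). Bias corrections of fixed order (Hahn and Newey, 2004) need $T$ to grow polynomially with $n$.

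Our results are as follows.

1. We convert $T$ periods of the trial into $\tilde\Omega(T/d^\beta)$ periods of the network run under any other policy. The joint law of all $n$ simulated units is correct up to polynomially small total variation distance.
2. We deduce an estimator with mean squared error $O(d^\beta/(nT))$ and prove a matching lower bound. For unrestricted rules, $d^\beta$ becomes $e^{\Theta(d)}$.
3. We prove a threshold in the duration of the trial. If $d$ and $T$ are powers of $n$, the minimax error drops from a constant to below $1/n$ as the exponent of $T$ crosses that of $d^\beta$.

## 2 Preliminaries

### 2.1 Micro-randomized trial

There are $n\ge2$ units and $T\ge2$ periods. At time $t$ the outcomes are $Y_t\in\{-1,1\}^n$ and the treatments are $W_t\in\{-1,1\}^n$. Write $X_t=(Y_t,W_t)$. Given $X_0,\dots,X_t$, the next outcomes are independent, with
$$\mathbb E[Y_{i,t+1}\mid X_0,\dots,X_t]=f_i(X_t).$$
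The *rules* $f=(f_1,\dots,f_n)$ are unknown and share no parameters. In the trial, every $W_{i,t}$ is a fresh fair sign and $Y_0$ has an arbitrary law. The analyst observes $X_0,\dots,X_T$.

**Definition 1 (Long-run global effect).** For $w\in\{-1,1\}$, let $P_w$ be the transition operator of the outcomes when every unit always receives treatment $w$. Let $\theta(w)$ be the stationary mean of $r(y)=\frac1n\sum_iy_i$ under $P_w$. The long-run global effect is $\tau=\theta(1)-\theta(-1)$.

Assumption (A1) below makes the stationary law unique.

### 2.2 Contagion model

**Definition 2 (Scope and order).** The scope of unit $i$ is a known set of at most $d$ coordinates of $X$, other than its own treatment. The rule $f_i$ has order $\beta$, where $1\le\beta\le d$, if for each value of the unit's own treatment it is a polynomial of degree at most $\beta$ in the scope variables.

A scope may contain the unit's own outcome and other units' outcomes and treatments. Order $1$ includes linear contagion whose weights depend on the unit's treatment. Order $d$ allows every function of the scope, and we call such rules *unrestricted*.

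**Assumptions on the rules.** Let $\partial_jg$ be half the difference between the values of $g$ at $y_j=1$ and at $y_j=-1$. Fix $0<\eta\le1/2$ and $0<\alpha<1$. We assume:

- (A1) $\|f_i\|_\infty\le1-\eta$ for every unit $i$.
- (A2) $\sum_i\|\partial_jf_i\|_\infty\le\alpha$ for every outcome coordinate $j$.

Assumption (A2) is a contraction condition in the sense of Dobrushin (1970). Changing one outcome changes at most $\alpha$ outcomes in expectation in the next period. It does not restrict the direct influence of treatments.

The minimax risk is
$$R^*=\max_{\text{scopes}}\ \inf_{\hat\tau}\ \sup\ \mathbb E(\hat\tau-\tau)^2.$$
The supremum is over laws of $Y_0$ and rules of order $\beta$ that satisfy (A1) and (A2).

**Empirical quantities.** Let $\phi_i(x)$ list the multilinear monomials of degree at most $\beta$ in the scope of $i$, each with and without the factor $w_i$. Then $f_i=\langle c_i,\phi_i\rangle$ for an unknown vector $c_i$. Define
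$$\Lambda=2\sum_{j\le\beta}\binom dj,\qquad K=(2/\eta)^\beta\Lambda,\qquad \hat\Sigma_i(I)=\frac1{|I|}\sum_{t\in I}\phi_i(X_t)\phi_i(X_t)^\top .$$
The dimension of $\phi_i$ is at most $\Lambda$. We have $K=O(d^\beta)$ for fixed $\beta$, and $K=2(4/\eta)^d$ for unrestricted rules.

## 3 Simulating the Counterfactual Network

We divide the trial into blocks, fit one model per block, and use each model for one simulated period.

**Earlier constructions.** Replay methods build counterfactual trajectories from recorded transitions (Fonteneau et al., 2013; Mandel et al., 2016). Exact replay needs a record with the right inputs, which can take exponentially long in $d$ to appear. Regression extrapolates to unseen inputs, but least squares is biased because present noise affects future regressors. That bias can be controlled with predictable weights (Deshpande et al., 2018) or by processing the data in reverse order (Jain et al., 2021).

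**Unbiased products.** We use reverse-order updates and need a stronger property of them. The leading errors of the $n$ fitted rules are martingales whose increments are conditionally independent across units. Up to a negligible remainder, every *product* of fitted probabilities over distinct units is therefore unbiased. The transition probabilities of the network are products of this kind.

> **Algorithm 1 (Reverse fitting and simulation)**
>
> **Input:** the trial, a length $S$, an accuracy $\varepsilon\in(0,1)$, an initial state $y$, and a policy $\pi$ mapping outcome histories to treatment vectors.
>
> 1. Set $B=\lfloor T/(S+1)\rfloor$, $L=\log(nT/\varepsilon)$ and $J=\lceil2L\rceil$.
> 2. Set $H_i=\hat\Sigma_i(I_0)$ for the pilot window $I_0=\{t:B/2\le t<B\}$.
> 3. For each block $s=1,\dots,S$, lay out consecutive windows $I_1,\dots,I_J$ starting at time $sB$, with $|I_j|=\lfloor B/2^{j+1}+B/(2J)\rfloor$.
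> 4. For each block $s$ and unit $i$, start from $c=0$. For $j=J,J-1,\dots,1$, update
> $$c\leftarrow c+\frac{H_i^{-1}}{|I_j|}\sum_{t\in I_j}\phi_i(X_t)\big(Y_{i,t+1}-\langle c,\phi_i(X_t)\rangle\big).$$
> Set $\hat f_{i,s}=\langle c,\phi_i\rangle$.
> 5. Set $\hat Y_0=y$. For $s=1,\dots,S$, let $x=(\hat Y_{s-1},\pi(\hat Y_0,\dots,\hat Y_{s-1}))$ and draw independent uniform $U_{i,s}\in[-1,1]$. Set $\hat Y_{i,s}=1$ if $U_{i,s}\le\hat f_{i,s}(x)$, and $\hat Y_{i,s}=-1$ otherwise.

The windows of a block have total length at most $B$. If $H_i$ is singular, we use its pseudoinverse.

**The estimator.** Let $S_0=\lceil\log(nT)/(1-\alpha)\rceil$, $S=2S_0$ and $\varepsilon=1/(nT)$, and fix any $y$. Fit the models once. For each constant policy $w$, repeat Step 5 a total of $T$ times with fresh uniforms. Let $\hat\theta(w)$ be the average of $r(\hat Y_s)$ over these runs and over $S_0<s\le S$. Output $\hat\tau=\hat\theta(1)-\hat\theta(-1)$. The running time is polynomial in $n$, $T$ and $\Lambda$.

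## 4 Upper Bounds for Simulation and Estimation

**Theorem 1 (Counterfactual simulation).** There is a constant $C=C(\alpha,\eta)$ such that the following holds whenever $B\ge CKL^3$. For every $y$ and $\pi$, the law of $(\hat Y_1,\dots,\hat Y_S)$ is within total variation distance $\varepsilon$ of the law of the network run from $y$ under $\pi$.

The law of $\hat Y$ here includes the randomness of the trial.

**Theorem 2 (Risk of the estimator).** There is a constant $C=C(\alpha,\eta)$ such that, if $T\ge CK\log^4(nT)$, then
$$\mathbb E(\hat\tau-\tau)^2\le\frac{1200\,K}{(1-\alpha)^2\,nT}.$$

Both theorems are proved in Appendix A.

**Remark.** The bound has no additional term of order $1/T^2$, although every unit has its own parameters. For bounded $d$, it gives the rate $1/(nT)$ for unrestricted rules, even when $n$ is as large as $\exp(cT^{1/4})$.

## 5 Lower Bounds and the Duration Threshold

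We treat two cases together. For fixed order, let $\Lambda_0=d^\beta$, and let constants depend on $\alpha$ and $\beta$. For unrestricted rules, let $\Lambda_0=e^{d/96}$, and let constants depend only on $\alpha$.

**Theorem 3 (Lower bound).** There is a constant $c>0$ such that, for $2\le d\le n$,
$$R^*\ge c\min\{1,\Lambda_0/(nT)\}.$$
This holds even if each rule depends on its scope only through a sum of outcomes.

The proof is in Appendix D. The last clause is the form of interaction considered by Li and Wager (2022).

### 5.1 Short trials

Theorem 3 leaves room for many units to make up for a short trial, since its bound vanishes as soon as $nT\gg\Lambda_0$. The next result shows that they largely cannot.

**Hidden signs.** Consider a layered network in which each intermediate unit responds with an unknown sign, and its children undo that sign. These signs cancel along every path, so they do not weaken the effect on the last layer. To find the direction of that effect, however, the analyst must align the signs from the first layer to the last. The effect shrinks by a constant factor per layer. The information about its direction shrinks by a factor of order $T/\Lambda_0$ per layer.

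**Theorem 4 (Short trials).** There are constants $c,C>0$ such that, if $2\le d\le n/(8\log n)$ and $T\le c\Lambda_0$, then
$$R^*\ge c\,n^{-C/\log(\Lambda_0/T)}.$$

The proof is in Appendix E. Combining Theorems 2–4 with the trivial bound $R^*\le4$ gives the following.

**Corollary 1 (Minimax rate).** Fix $\alpha,\eta,\beta$, let $2\le d\le n/(8\log n)$, and let $n\to\infty$. Then
$$R^*=\begin{cases}\Theta\big(d^\beta/(nT)\big)&\text{if }T\ge Cd^\beta\log^4(nT),\\ n^{-o(1)}&\text{if }T=o(d^\beta),\\ \Theta(1)&\text{if }T\le d^\beta n^{-\kappa}\text{ for a fixed }\kappa>0.\end{cases}$$

## 6 Discussion

For rules of fixed order, we determined the minimax risk up to constants above the threshold $T\approx d^\beta$, and showed that no polynomial rate in $n$ is possible below it. Two quantitative gaps remain. We do not know the risk within the polylogarithmic window around the threshold. For unrestricted rules, our upper and lower bounds are exponential in $d$ with different bases.

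The lower bounds concern the micro-randomized design. An experimenter who can treat the whole network for many consecutive periods can measure $\theta(1)$ directly. Theorem 4 also uses influences of both signs, and we do not know whether monotone contagion has the same threshold.

Our estimator needs known scopes and rules that are constant over time. The unbiased-product argument uses linearity in the parameters. Extending it to logistic rules with polynomial dependence on $d$ is an open question.

## A Proof of Theorems 1 and 2

**Notation.** For $g:\{-1,1\}^n\to\mathbb R$, let $\|g\|_*=\max_i\|\partial_ig\|_\infty$. For $p\in[-1,1]^n$, let $\tilde g(p)$ be the mean of $g$ under independent signs with means $p$. The function $\tilde g$ is multilinear, and changing one coordinate at a time gives
$$|\tilde g(p)-\tilde g(p')|\le\sum_i\|\partial_ig\|_\infty\,|p_i-p_i'|. \tag{1}$$
This is the binary case of the factored-span bound of Xu and Tewari (2020).

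Let $\mu$ be the stationary law of $X_t$ in the trial. Write $\Sigma_i=\mathbb E_\mu\phi_i\phi_i^\top$ and $\xi_{i,t+1}=Y_{i,t+1}-f_i(X_t)$. We assume throughout that $B\ge CKL^3$ with $C$ large. In particular, $2K\le B\le T$.

The next three lemmas are proved in Appendices B and C.

**Lemma 1.** We have $\|P_wg\|_*\le\alpha\|g\|_*$ and $|P_w^sr(y)-\theta(w)|\le2\alpha^s$. In the trial, the law of $X_\ell$ given any $X_0$ is within total variation distance $n\alpha^{\ell-1}$ of $\mu$.

**Lemma 2.** Each $\Sigma_i$ is invertible, and $\phi_i(x)^\top\Sigma_i^{-1}\phi_i(x)\le K$ for every $x$. Let $\mathcal G$ be the event that $0.9\Sigma_i\preceq\hat\Sigma_i(I)\preceq1.1\Sigma_i$ for all units and all windows, including the pilot. Then $\Pr(\mathcal G)\ge1-\varepsilon/2$.

**Lemma 3.** For every $i$, $s$ and $x$,
$$\hat f_{i,s}(x)-f_i(x)=\sum_{t=sB}^{(s+1)B-1}v_{i,t}(x)\,\xi_{i,t+1}+e_{i,s}(x),$$
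where $v_{i,t}(x)$ is a function of $x$ and $X_0,\dots,X_t$. On $\mathcal G$,
$$\sum_{t=sB}^{(s+1)B-1}v_{i,t}(x)^2\le V:=10K/B,\qquad |e_{i,s}(x)|\le\delta:=4^{-J}\sqrt{2K}.$$

### A.1 An ideal trajectory

We construct a process $Y^\circ$ from the same trial and the same uniforms. It depends on the true rules and serves only for the analysis.

Set $Y^\circ_0=y$. In block $s$, let $x=(Y^\circ_{s-1},\pi(Y^\circ_0,\dots,Y^\circ_{s-1}))$. Start from $M_{i,sB}=0$, and for $sB\le t<(s+1)B$ define
$$v^\circ_{i,t}=v_{i,t}(x)\,\mathbb 1\Big\{\sum_{u=sB}^tv_{i,u}(x)^2\le V,\ \ |M_{i,t}|\le\eta/2\Big\},\qquad M_{i,t+1}=M_{i,t}+v^\circ_{i,t}\xi_{i,t+1}.$$
Within each block, $\sum_t(v^\circ_{i,t})^2\le V$ always holds. For large $C$ we have $2\sqrt V\le\eta/2$, so $|M_{i,t}|\le\eta$ always holds too. By (A1), $p^s_t:=f(x)+M_t$ lies in $[-1,1]^n$.

Write $p^s_{\rm end}=p^s_{(s+1)B}$. Set $Y^\circ_{i,s}=1$ if $U_{i,s}\le p^s_{i,\rm end}$, and $Y^\circ_{i,s}=-1$ otherwise.

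**Lemma 4.** The process $Y^\circ$ has exactly the law of the network run from $y$ under $\pi$.

*Proof.* In block $s$, let $\mathcal F^s_t$ be generated by $X_0,\dots,X_t$ and the uniforms of earlier blocks. The states $Y^\circ_0,\dots,Y^\circ_{s-1}$ are $\mathcal F^s_{sB}$-measurable. The weights $v^\circ_{i,t}$ are $\mathcal F^s_t$-measurable.

Given $\mathcal F^s_t$, the coordinates of $p^s_{t+1}-p^s_t$ are therefore independent and centered. By multilinearity, $\tilde g(p^s_t)$ is a martingale for every $g$. Hence
$$\mathbb E[g(Y^\circ_s)\mid\mathcal F^s_{sB}]=\mathbb E[\tilde g(p^s_{\rm end})\mid\mathcal F^s_{sB}]=\tilde g(f(x)).$$
The right side is the mean of $g$ under the true transition from $x$. ∎

### A.2 Coupling with the algorithm

Consider three bad events.

- The event $\mathcal G$ fails. This has probability at most $\varepsilon/2$.
- Some $|M_{i,t}|$ exceeds $\eta/2$. By Hoeffding's lemma, $\exp(\lambda M_{i,t}-\frac{\lambda^2}2\sum_{u<t}(v^\circ_{i,u})^2)$ is a supermartingale within each block. The maximal inequality bounds the probability by $2nSe^{-\eta^2/(8V)}$, which is at most $\varepsilon/4$ for large $C$.
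- Some $U_{i,s}$ is within $\delta$ of $p^s_{i,\rm end}$. This has probability at most $nS\delta\le nT4^{-J}\le\varepsilon/4$.

Outside these events no weight is truncated. If $\hat Y$ and $Y^\circ$ agree before step $s$, they use the same $x$, and Lemma 3 gives $|\hat f_{i,s}(x)-p^s_{i,\rm end}|\le\delta$. They then also agree at step $s$. Thus $\Pr(\hat Y\ne Y^\circ)\le\varepsilon$, which with Lemma 4 proves Theorem 1. ∎

### A.3 Risk decomposition

The hypothesis of Theorem 2 implies that of Theorem 1 for the estimator's $S$ and $\varepsilon$. Fix $w$. Define $g_{S+1}=0$ and
$$g_s=\frac{\mathbb 1\{s>S_0\}}{S_0}\,r+P_wg_{s+1}.$$
Since $\|r\|_*=1/n$, Lemma 1 gives $\|g_s\|_*\le\gamma:=1/(nS_0(1-\alpha))$.

For one ideal run, $\tilde g_s(p^s_{sB})=P_wg_s(Y^\circ_{s-1})$. Telescoping gives
$$\frac1{S_0}\sum_{s>S_0}r(Y^\circ_s)=P_wg_1(y)+\underbrace{\sum_s\big[\tilde g_s(p^s_{\rm end})-\tilde g_s(p^s_{sB})\big]}_{D_1}+\underbrace{\sum_s\big[g_s(Y^\circ_s)-\tilde g_s(p^s_{\rm end})\big]}_{D_2}.$$

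**Bias.** By Lemma 1, $|P_wg_1(y)-\theta(w)|\le2\alpha^{S_0}\le2/(nT)$.

**Noise from the trial.** The term $D_1$ is a sum of the martingale differences $\tilde g_s(p^s_{t+1})-\tilde g_s(p^s_t)$. By (1), flipping $Y_{i,t+1}$ changes such a difference by at most $2\gamma|v^\circ_{i,t}|$. The Efron–Stein inequality bounds its conditional variance by $\gamma^2\sum_i(v^\circ_{i,t})^2$. Since $S_0B\ge T/6$,
$$\mathbb ED_1^2\le Sn\gamma^2V\le\frac{120K}{(1-\alpha)^2nT}.$$
By convexity, the same bound holds for the average of $D_1$ over the $T$ runs.

**Noise from the simulation.** Given the whole trial, $D_2$ is a sum of $S$ martingale differences, each with conditional variance at most $n\gamma^2$. The runs are conditionally independent. The average of $D_2$ therefore has second moment at most
$$\frac{Sn\gamma^2}T\le\frac2{(1-\alpha)^2nT}.$$

**Conclusion.** The average outcome of an actual run differs from that of its ideal run with probability at most $\varepsilon$, and then by at most $2$. The triangle inequality in $L^2$ gives
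$$\|\hat\theta(w)-\theta(w)\|_2\le\frac2{\sqrt{nT}}+\frac2{nT}+\frac{\sqrt{120K}+\sqrt2}{(1-\alpha)\sqrt{nT}}\le\frac{17\sqrt K}{(1-\alpha)\sqrt{nT}}.$$
Adding the bounds for $w=\pm1$ and squaring proves Theorem 2. ∎

## B Contraction and Coverage (Proof of Lemmas 1 and 2)

*Proof of Lemma 1.* We have $P_wg(y)=\tilde g(f(y,w\mathbf 1))$. By (1) and (A2),
$$\|\partial_jP_wg\|_\infty\le\sum_i\|\partial_ig\|_\infty\|\partial_jf_i\|_\infty\le\alpha\|g\|_*.$$
Thus $\|P^s_wr\|_*\le\alpha^s/n$, and any two values of $P_w^sr$ differ by at most $2\alpha^s$. Its stationary mean is $\theta(w)$, which gives the second claim.

For the last claim, couple two trials with the same treatments from time $1$ on, and generate their outcomes from common uniforms. From states $x,x'$, outcome $i$ disagrees with probability $|f_i(x)-f_i(x')|/2$. The Hamming distance is at most $n$ at time $1$. By (A2), its expectation then contracts by a factor $\alpha$ in each period. ∎

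*Proof of Lemma 2.* Given $X_{t-1}$, the coordinates of $X_t$ are independent, with means $p_j$ satisfying $|p_j|\le1-\eta$. The monomials in $\phi_i$ are indexed by a downward-closed family of sets $A$. Hence the functions
$$\prod_{j\in A}\frac{x_j-p_j}{\sqrt{1-p_j^2}}$$
form an orthonormal basis of the same space under this conditional law. Each squared factor is at most $2/\eta$, and it equals $1$ for a treatment coordinate.

Cauchy–Schwarz now gives $q(x)^2\le K\,\mathbb E[q(X_t)^2\mid X_{t-1}]$ for every $q$ in this space and every $x$. Averaging over a stationary $X_{t-1}$ gives $q(x)^2\le K\,\mathbb E_\mu q^2$, which is the first claim.

For the second claim, put $\ell=1+\lceil(L+2)/(1-\alpha)\rceil$ and $N=\lceil300K(2L+3)\rceil$. For large $C$, every window starts after time $\ell$ and has at least $B/(4J)\ge\ell N$ elements. Split each window into residue classes modulo $\ell$. By Lemma 1, the observations in a class of size $N'\ge N$ are within total variation distance $N'n\alpha^{\ell-1}$ of independent draws from $\mu$.

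We use the following case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider $N'$ independent positive semidefinite matrices of dimension at most $\Lambda$, with identity mean and norm at most $K$. Their average has an eigenvalue outside $[0.9,1.1]$ with probability at most $2\Lambda e^{-N'/(300K)}$.

Apply this to $\Sigma_i^{-1/2}\phi_i\phi_i^\top\Sigma_i^{-1/2}$. The Gram matrix of a window is a convex combination of those of its classes. The classes are disjoint and contain at most $T$ times in total. Since $\Lambda\le T\le e^L$,
$$\Pr(\mathcal G^c)\le Tn\alpha^{\ell-1}+2nT\Lambda e^{-2L-3}\le(e^{-2}+2e^{-3})\,\varepsilon\le\varepsilon/2.\qquad∎$$

## C Reverse Fitting (Proof of Lemma 3)

Drop the indices $i$ and $s$, and write $\phi_t=\phi(X_t)$ and $c^*$ for the true coefficients. The update for window $j$ is
$$c-c^*\ \leftarrow\ \big(\mathrm{Id}-H^{-1}\hat\Sigma(I_j)\big)(c-c^*)+\frac{H^{-1}}{|I_j|}\sum_{t\in I_j}\phi_t\xi_{t+1}.$$
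Let $\Pi_0=\mathrm{Id}$ and $\Pi_j=\Pi_{j-1}(\mathrm{Id}-H^{-1}\hat\Sigma(I_j))$. Window $1$ is processed last, so unrolling the updates gives the claimed identity with
$$v_t(x)=\frac{\phi(x)^\top\Pi_{j-1}H^{-1}\phi_t}{|I_j|}\quad(t\in I_j),\qquad e(x)=-\phi(x)^\top\Pi_Jc^*.$$
Times outside the windows get weight zero. The matrix $\Pi_{j-1}$ involves only the pilot and earlier windows, so $v_t(x)$ depends only on $x$ and $X_0,\dots,X_t$.

Now assume $\mathcal G$. The eigenvalues of $H^{-1/2}\hat\Sigma(I_j)H^{-1/2}$ lie in $[9/11,11/9]$. Thus $E_j:=\mathrm{Id}-H^{-1/2}\hat\Sigma(I_j)H^{-1/2}$ has norm at most $1/4$.

Put $u_j=E_j\cdots E_1H^{-1/2}\phi(x)$. By Lemma 2, $\|u_j\|^2\le\frac{10}9K\,16^{-j}$. For $t\in I_j$ we have $v_t(x)=\langle u_{j-1},H^{-1/2}\phi_t\rangle/|I_j|$. Since $|I_j|\ge B/2^{j+1}$,
$$\sum_tv_t(x)^2\le\sum_{j=1}^J\frac{11}9\frac{\|u_{j-1}\|^2}{|I_j|}\le\frac{2K}B\sum_{j\ge1}16^{1-j}2^{j+1}\le\frac{10K}B.$$
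Finally, $e(x)=-\langle u_J,H^{1/2}c^*\rangle$. The quantity $\|H^{1/2}c^*\|^2$ is an average of values $f_i(X_t)^2\le1$. Hence $|e(x)|\le4^{-J}\sqrt{2K}$. ∎

## D Proof of Theorem 3

**Building blocks.** Let $m=\lfloor d/2\rfloor\ge d/3$, and write $\bar z$ for the average of $z\in\{-1,1\}^m$. A *gate* is a function $\psi:\{-1,1\}^m\to[-1,1]$. Let $\psi_\pm$ be its mean under independent signs of mean $\pm1/2$, and let $\nu=\mathbb E\psi^2$ under uniform signs. We use two kinds of gate.

| Gate | Degree | $\max_i\lVert\partial_i\psi\rVert_\infty$ | $\psi_+$ | $\nu$ |
|---|---|---|---|---|
| Power $\bar z^{\,j}$, $0\le j\le\beta$ | $\le j$ | $\le\beta/m$ | $\ge2^{-j}$ | $\le(2j-1)!!\,m^{-j}$ |
| Hinge $(\bar z-\frac14)_+$ | $\le m$ | $\le1/m$ | $\ge1/4$ | $\le e^{-m/32}$ |

For the power, the last two entries follow from expansion into monomials and comparison with Gaussian moments. For the hinge, they follow from Jensen's and Hoeffding's inequalities. Set $a=\min\{1/20,\alpha/\beta\}$ when using a power, and $a=\min\{1/20,\alpha\}$ when using the hinge.

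A *source* is a unit with rule $f_i=w_i/2$. Unused units have rule $0$. The state $Y_0$ is uniform, so source outcomes in the trial are always independent fair signs.

We also use a standard two-point bound. Let $\vartheta$ be a fair sign, and suppose the laws of the data given $\vartheta=\pm1$ are at total variation distance $\mathrm{TV}\le1/2$. Then every real-valued estimator satisfies
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge1-\mathbb E\big|\mathbb E[\vartheta\mid\text{data}]\big|=1-\mathrm{TV}\ge1/2. \tag{2}$$

**The two instances.** Take $\psi=\bar z^{\,\beta}$ for fixed order and the hinge for unrestricted rules. In both cases $\nu\le C/\Lambda_0$.

Form $\lfloor n/(2m)\rfloor$ groups of $m$ sources and $m$ receivers. If $z$ lists the source outcomes of a group, each of its receivers has the rule
$$f_i=\vartheta\,b\,\frac{1+w_i}2\,\psi(z),\qquad b=\min\{a,(12nT\nu)^{-1/2}\}.$$
These rules have order $\beta$ and satisfy (A1) and (A2). At least a quarter of the units are receivers. So $\tau=\tau_0+\vartheta\Delta$, where $\tau_0$ is known and $\Delta\ge b\psi_+/4$.

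For $|u|\le1/2$, the KL divergence between signs of means $u$ and $-u$ is at most $4u^2/(1-u^2)\le6u^2$. By the chain rule, the divergence between the two trials is at most $6nTb^2\nu\le1/2$. Pinsker's inequality and (2) give
$$R^*\ge\Delta^2/2\ge c\min\{1,\Lambda_0/(nT)\}.\qquad∎$$

## E Proof of Theorem 4

We follow the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Here one observation involves two entire layers, and revealing all of their signs would lose too much. We instead compare it with a channel that reveals a single, usually short, parity. Write $\sigma^A=\prod_{i\in A}\sigma_i$, and let $\odot$ denote the coordinatewise product.

**Lemma 5.** Let $|b|\le1/20$. Let $\Xi\in\{-1,1\}^{2m}$ have density $h(x,y)=\prod_{i=1}^m(1+by_i\bar x)$ with respect to the uniform law. There is a random set $A\subseteq[2m]$ of even size, possibly empty, with these properties:

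1. $\mathbb E[\,|A|\,\mathbb 1\{v\in A\}]\le288b^2/m$ for every $v\in[2m]$.
2. $I(\vartheta;\sigma\odot\Xi)\le I(\vartheta;A,\sigma^A)$ for every random pair $(\vartheta,\sigma)\in\{-1,1\}\times\{-1,1\}^{2m}$ independent of $\Xi$ and $A$.

The proof is in Appendix F.

**Construction.** Take $\psi=\bar z^{\,\beta-1}$ for fixed order and the hinge for unrestricted rules. Then $2\nu/m\le C_1/\Lambda_0$ for a constant $C_1$. Assume $T/\Lambda_0\le\min\{e^{-2},C_1^{-2}\}$, and set
$$k=2\left\lceil\frac{\log(8n)}{\log(\Lambda_0/T)}\right\rceil\le\log(8n)+2.$$

A *chain* has layers $0,\dots,k$ of $m$ units each. Layer $0$ consists of sources. Each layer $l\ge1$ also has its own gate group of $m$ further sources. The hypothesis on $d$ gives $(2k+1)m\le n$. Form as many disjoint chains as possible. Their last layers contain at least a fraction $1/(2(2k+1))$ of all units.

Give each unit in a layer a sign $\sigma_i$. The sign is $1$ in layer $0$ and a common fair sign $\vartheta$ in every layer $k$. The remaining signs are independent and fair. A unit $i$ in layer $l\ge1$, whose gate group has outcomes $z$, follows
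$$f_i=a\,w_i\,\sigma_i\,\psi(z)\,\frac1m\sum_{j\in\text{layer }l-1}\sigma_jy_j.$$
The scopes have size $2m\le d$ and do not depend on $\sigma$. The rules have order $\beta$. Each outcome influences at most $m$ units, and the choice of $a$ ensures (A1) and (A2).

**Size of the effect.** Under constant treatment, a gate group is independent of the preceding layer. By induction on $l$, the stationary mean of $\sigma_iY_i$ in layer $l$ is $(a\psi_+)^l/2$ for $w=1$, and $-(-a\psi_-)^l/2$ for $w=-1$. Since $k$ is even,
$$\tau=\tau_0+\vartheta\Delta+\zeta,\qquad\Delta\ge\frac{(a\psi_+)^k}{4(2k+1)}\ge\Big(\frac{a\psi_+}5\Big)^k. \tag{3}$$
Here $\tau_0$ and $\Delta$ are known. The term $\zeta$ comes from the intermediate layers. It is a sum of independent fair signs with coefficients of magnitude at most $1/n$, so $\mathbb E\zeta^2\le1/n$.

**Independent observations.** Condition on $\sigma$. Every rule has the form $f_i=w_iq_i(y)$. Put $Z_{i,t}=W_{i,t}Y_{i,t+1}$. Given $Y_t$ and the earlier history, the pair $(Z_t,Y_{t+1})$ has probability
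$$\prod_i\tfrac14\big(1+Z_{i,t}\,q_i(Y_t)\big).$$
So $Y_{t+1}$ is uniform and independent of $Z_t$ and the past. The trial is thus equivalent to the independent pairs $(Y_t,Z_t)$ for $t<T$, together with an independent uniform $X_T$.

Each pair splits further into independent *observations*, one for each chain and each layer $l\ge1$, and independent noise that does not depend on $\sigma$. An observation consists of the gate outcomes $z$, the values of $Y_t$ in layer $l-1$, and the values of $Z_t$ in layer $l$. The vector $z$ is uniform. Given $z$, the other two parts have the law of $\sigma\odot\Xi$, with $\sigma$ restricted to these two layers and $b=a\psi(z)$.

**Reduction to percolation.** Replace the observations one at a time by $(z,A,\sigma^A)$. At each step, apply Lemma 5 conditionally on $z$ and on all other current observations. By the chain rule, the mutual information with $\vartheta$ does not decrease.

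We end with the parities of a collection of independent even sets $A_e$. These sets and the gate outcomes are independent of $\sigma$. View the sets as the edges of a hypergraph on the units in the layers.

Suppose no connected component meets both a layer $0$ and a layer $k$. Flip the signs in all components that meet a layer $k$. This preserves the prior and every observed parity, and it reverses $\vartheta$. On this event the parities carry no information about $\vartheta$.

Each unit takes part in at most $2T$ observations. Hence, for every unit $v$,
$$\sum_e\mathbb E[\,|A_e|\,\mathbb 1\{v\in A_e\}]\le\frac{576\,a^2T\nu}m\le\frac{C_1T}{\Lambda_0}\le\rho:=\sqrt{T/\Lambda_0}.$$
Every edge lies within two adjacent layers. A connection from layer $0$ to layer $k$ therefore requires a path from layer $0$ through $k$ distinct edges. By independence, the expected number of such paths is at most $n\rho^k\le1/8$.

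It follows that $I(\vartheta;X_0,\dots,X_T)\le(\log2)/8$. Pinsker's inequality gives $I\ge\mathrm{TV}^2/2$, so $\mathrm{TV}\le1/2$.

**Conclusion.** By (2), (3) and the triangle inequality,
$$\sqrt{R^*}\ge\Delta/\sqrt2-n^{-1/2}.$$
Since $T\le\Lambda_0$, Theorem 3 also gives $n^{-1/2}\le C\sqrt{R^*}$. Therefore $R^*\ge c\Delta^2$. Substituting the value of $k$ into (3) proves Theorem 4. ∎

## F Comparison with a Parity Channel (Proof of Lemma 5)

Norms and Fourier coefficients are taken under the uniform law. Since $h(-x,-y)=h(x,y)$, only sets of even size have $\hat h(A)\ne0$.

**The random set.** Expand $h=\sum_{F\subseteq[m]}y^F(b\bar x)^{|F|}$. A term with $|F|=j$ has degree at most $2j$, and distinct terms have disjoint Fourier supports. Using $\binom mj\mathbb E\bar x^{2j}\le(2j-1)!!/j!\le2^j$, we get
$$\sum_{A\ne\emptyset}6^{|A|}\hat h(A)^2\le\sum_{j\ge1}\binom mj36^jb^{2j}\,\mathbb E\bar x^{2j}\le\sum_{j\ge1}(72b^2)^j\le144b^2.$$
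Give each nonempty set the probability $\omega(A)=2\cdot3^{|A|}\hat h(A)^2$. These sum to at most $288b^2<1$, and the remaining mass goes to the empty set.

Even integers $j\ge2$ satisfy $j^2\le2^j$, so $\mathbb E|A|^2\le288b^2$. The law $\omega$ is invariant under permutations within each half of $[2m]$. Thus $\mathbb E[\,|A|\,\mathbb 1\{v\in A\}]\le\mathbb E|A|^2/m$, which proves the first property.

**Comparison of divergences.** If $\sigma$ has law $Q$, then $\sigma\odot\Xi$ has density $h_Q=\mathbb E_Qh(\sigma\odot\cdot)$, with coefficients $\hat h(A)\,\mathbb E_Q\sigma^A$. By convexity and comparison with Gaussian moments,
$$\|1/h_Q\|_2^2\le\|1/h\|_2^2=\mathbb E\left[\frac{1+b^2\bar x^2}{(1-b^2\bar x^2)^2}\right]^m\le\mathbb Ee^{4b^2m\bar x^2}\le(1-8b^2)^{-1/2}\le4.$$

The $(2,4)$-hypercontractive inequality states that $\|g\|_4^2\le\sum_A3^{|A|}\hat g(A)^2$ (O'Donnell, 2014, Chapter 9). For any two laws $P,Q$ of $\sigma$, the $\chi^2$ divergence between the resulting laws of $\sigma\odot\Xi$ therefore satisfies
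$$\mathbb E\frac{(h_P-h_Q)^2}{h_Q}\le\|h_P-h_Q\|_4^2\,\|1/h_Q\|_2\le\sum_{A\ne\emptyset}\omega(A)\big(\mathbb E_P\sigma^A-\mathbb E_Q\sigma^A\big)^2.$$
The $\chi^2$ divergence between two random signs is at least the squared difference of their means. So the right side is at most the $\chi^2$ divergence between the two laws of $(A,\sigma^A)$.

Domination in $\chi^2$ for all $P,Q$ implies domination in KL divergence (Makur and Polyanskiy, 2018). Indeed, channels commute with mixtures, and
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-u)P+uQ\big)\,\frac{du}u.$$
Take $P$ to be the law of $\sigma$ given $\vartheta$ and $Q$ to be its marginal law. Averaging over $\vartheta$ proves the second property. ∎
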